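# Optimal Risk-Averse Best Arm Identification Without Tail Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for risk-aware bandits are normally given a range, a sub-Gaussian constant or a moment bound for the rewards. We show that risk aversion can replace this information. We design one index policy, *Free-Atom UCB* (FA-UCB), for all criteria that never prefer a mean-preserving spread. For such a criterion taking all real values, a policy can settle on the best arm with probability $1-\delta$, under no tail assumption, if and only if the criterion is upper semicontinuous in total variation. The variance-constrained mean, the mean-variance, the CVaR and the entropic risk have this property, and the mean does not. Whenever it holds, FA-UCB attains the exact optimal constant as $\delta\to0$ on every instance. Under a mild further condition, it is also within a universal factor of the optimum as soon as $1/\delta$ exceeds the hardness of the instance. Corresponding regret bounds follow. The proofs rest on a finite-sample theory of empirical likelihood under the convex order.

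**Index Terms.** Multi-armed bandits, risk aversion, variance constraints, heavy tails, empirical likelihood.

## I. Introduction

In a stochastic multi-armed bandit, an agent repeatedly draws rewards from one of $N$ unknown distributions and tries to find the best of them. Hou, Tan and Zhong [1] take the best arm to be the one with the largest mean among those whose variance is at most $\bar\sigma^2$. Their algorithm needs no knowledge of the gaps, and they point out that its design applies to any risk measure with a suitable concentration bound. It does need the range of the rewards, or a sub-Gaussian constant.

For the unconstrained mean some such input is unavoidable, because an arm that looks poor may hide a rare and very large payoff [2], [3]. Under a variance constraint, however, that payoff would make the arm infeasible. This paper determines how far the observation goes. It extends to a large class of risk criteria, and it leads to optimal bounds for reward laws with arbitrary tails.

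### A. Literature Review

For the mean, the optimal asymptotic number of suboptimal pulls is given by Burnetas and Katehakis [4]. It has been attained for bounded rewards [5], under a known raw moment bound [6], and under a known centered moment bound [7]. The last result is the closest to our variance-constrained one, and it requires every arm to obey the bound. The preprint [8] characterizes the reward classes that admit an asymptotically optimal policy. Without tail information, one has to accept superlogarithmic regret [3], [9] or impose a quantitative condition on the best arm [10].

Risk-aware bandits have been studied for the mean-variance [11], [12], the CVaR [13], [14] and general functionals [15], [16], under boundedness, parametric or moment assumptions. Kagrecha *et al.* [17] dispense with knowledge of the moment bounds under a fixed budget, at the price of a slower error decay. The most general optimality result we know of is due to Chang [18]. It is asymptotic, and it covers continuous functionals of sub-Gaussian laws with bounded densities. Heavy tails and atoms are left open there.

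Several of our ingredients have precedents. Donoho [19] showed that semicontinuous functionals admit one-sided confidence bounds. Our index uses empirical likelihood [20], and an extra support point appears in the indices of [21] and [6]. A fixed confidence level was used to obtain finitely many suboptimal pulls in [22]. Our treatment of monotone likelihood ratios uses the combinatorial method of Spitzer [23], in the spirit of Groeneboom and Pyke [24].

### B. Contributions

We construct a confidence set that is valid simultaneously for every risk-averse criterion and needs no information on the tails (Lemma 1). We then show that it rejects inferior laws at the optimal speed (Lemma 2). Both statements carry only a logarithmic penalty in the sample size, although the underlying dual problem is infinite-dimensional.

These lemmas give an upper bound with universal constants for arbitrary reward laws (Theorem 1). Together with a lower bound (Theorem 2), it identifies the learnable risk-averse criteria and the exact cost of learning each of them (Theorem 3). An anytime version has logarithmic regret (Corollary 1).

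For the variance constraint, the other arms need not even have a mean. The best arm may have variance exactly $\bar\sigma^2$, a case that [1] can handle only with prior knowledge of a gap.

## II. Problem Setup

Let $\mathcal P$ be the set of Borel laws on $\mathbb R$, and let $\mathcal P_1$ be those with a finite mean. We write $Qf=\int f\,dQ$, and $\langle z\rangle$ for the point mass at $z$. For $Q,R\in\mathcal P_1$, write $R\preceq Q$ if $Rf\le Qf$ for every convex $f:\mathbb R\to\mathbb R$. This says that $Q$ is a mean-preserving spread of $R$.

A *criterion* is a Borel map $\rho:\mathcal P\to[-\infty,\infty]$ that equals $-\infty$ outside $\mathcal P_1$. Following Rothschild and Stiglitz [25], we call it *risk-averse* if
$$R\preceq Q\ \Longrightarrow\ \rho(R)\ge\rho(Q).$$
The following criteria are risk-averse. Here $\mu_Q$ and $\sigma_Q^2$ are the mean and variance of $Q$, and $\bar\sigma,\lambda>0$ and $\alpha\in(0,1)$.

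- The variance-constrained mean $\rho_{\rm VC}(Q)$, equal to $\mu_Q$ if $\sigma_Q^2\le\bar\sigma^2$ and to $-\infty$ otherwise.
- The mean-variance $\rho_{\rm MV}(Q)=\mu_Q-\lambda\sigma_Q^2$.
- The CVaR, $\sup_c\{c-Q(c-x)_+/\alpha\}$.
- The entropic criterion, $-\lambda^{-1}\ln Qe^{-\lambda x}$.

Fix $\mathcal D\in\{\mathcal P,\mathcal P_1\}$ and $N\ge2$. We say that $\rho$ is *closed on $\mathcal D$* if, for every real $m$, the set $\{\rho\ge m\}$ is closed in $\mathcal D$ under total variation. We say that $\rho$ is *non-satiated* if, whenever $\rho(Q)>-\infty$ and $\eta>0$, some law $Q'\ge(1-\eta)Q$ has $\rho(Q')>\rho(Q)$.

An *instance* is a tuple $\nu\in\mathcal D^N$ for which $\rho(\nu_i)$ has a unique maximizer $i^\star$. Put $\rho^\star=\rho(\nu_{i^\star})$. Successive pulls of arm $i$ reveal i.i.d. rewards from $\nu_i$, independently across arms.

Without tail information, an algorithm cannot stop and certify that an arm is feasible. Suppose it outputs $i^\star$ within $n$ rounds with probability greater than $\delta$. For small $\eta$, replacing $\nu_{i^\star}$ by $(1-\eta)\nu_{i^\star}+\eta\langle1/\eta\rangle$ makes that arm infeasible, and changes the probability by at most $n\eta$. This is the argument of [2].

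We therefore let the agent keep observing the arm that it plays. Let $T_i\le\infty$ be the total number of pulls of arm $i$ over an infinite run, and let $W=\sum_{i\ne i^\star}T_i$. A policy is *$\delta$-settling* if
$$\mathbb P_\nu[W<\infty]\ge1-\delta\quad\text{for every instance }\nu.$$
Its *cost* at $\nu$ is $\inf\{\mathbb E_\nu[W\mathbf 1_E]:\mathbb P_\nu[E]\ge1-\delta\}$. Let $W^\star_\delta(\nu)$ be the infimum of this cost over all $\delta$-settling policies, including those tailored to $\nu$. An algorithm that is $\delta$-PAC in the sense of [1], and then plays its output forever, settles at a cost no larger than its expected sample complexity.

Throughout, $L=\ln(1/\delta)$, and $C$ denotes a universal constant that may change between occurrences.

## III. The FA-UCB Algorithm

### A. The Confidence Set

Given rewards $X_1,\dots,X_n$, define
$$\beta_n(\delta)=\Big(\sqrt{\ln(1/\delta)}+4\sqrt{\ln(n+1)}\Big)^2,$$
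$$\mathcal C_n(\delta)=\Big\{w_0\langle z\rangle+\sum_{j=1}^nw_j\langle X_j\rangle:\ z\in\mathbb R,\ \ \sum_{j=1}^n\ln\frac1{nw_j}\le\beta_n(\delta)\Big\},$$
where $(w_0,\dots,w_n)$ ranges over probability vectors. This is an empirical likelihood ball with one additional atom, whose position is free. It does not depend on $\rho$.

Write $\mathcal C_{i,n}(\delta)$ for the set built from the first $n$ rewards of arm $i$. If arm $i$ has been pulled $n$ times, its set of *plausible values* is
$$\mathcal V_i(\delta)=\{m\in[-\infty,\infty]:\ m\le\rho(R)\text{ for some }R\in\mathcal C_{i,n}(\delta)\}.$$
These sets are totally ordered by inclusion. Comparing them means comparing the indices $\sup\mathcal V_i(\delta)$, where an attained supremum beats an equal one that is not attained. We take probability spaces to be complete, so that these comparisons are measurable.

### B. Sampling Strategy

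**Algorithm 1: FA-UCB**

1. **Input:** a criterion $\rho$ and a confidence parameter $\delta\in(0,0.1]$. Set $\delta'=1/L$.
2. Pull each arm once.
3. In every later round, pull an arm with the largest $\mathcal V_i(\delta)$. Break ties by the largest $\mathcal V_i(\delta')$, and then by the smallest $i$.

The second confidence level is needed only to get the exact constant when $\rho$ fails to be non-satiated.

For $\rho_{\rm VC}$, the index is the supremum of the $c$ for which some admissible $w$ satisfies
$$\sum_{j=1}^n w_j(X_j-c)^2+\frac1{w_0}\Big(\sum_{j=1}^nw_j(X_j-c)\Big)^2\le\bar\sigma^2,$$
with $0/0=0$. For fixed $c$ this is a convex feasibility problem.

## IV. Bounds on the Cost

For $\gamma\in(0,1)$, the skew divergence [26] is
$$\mathrm{KL}_\gamma(P,Q)=\mathrm{KL}\big(P\,\|\,\gamma P+(1-\gamma)Q\big)\le\ln(1/\gamma).$$
By convexity, it is non-increasing in $\gamma$ and at most $\mathrm{KL}(P\|Q)$. For $i\neq i^\star$, with $\inf\emptyset=\infty$, define
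$$K_i^\gamma=\inf_{\rho(Q)\ge\rho^\star}\mathrm{KL}_\gamma(\nu_i,Q),\qquad \bar K_i^\gamma=\inf_{\rho(Q)>\rho^\star}\mathrm{KL}_\gamma(\nu_i,Q),\qquad K_i=\lim_{\gamma\downarrow0}\bar K_i^\gamma .$$
If $\rho$ is non-satiated then $K_i^\gamma=\bar K_i^\gamma$, because passing to $Q'\ge(1-\eta)Q$ adds at most $\ln\frac1{1-\eta}$ to the divergence. The *hardness at confidence $\delta$* is
$$H_\delta=\sum_{i\ne i^\star}\frac1{K_i^\delta}.$$

### A. Cost of FA-UCB

Put
$$\Psi_{\delta,\gamma,\varepsilon}(K)=\frac1K\left[(1+\varepsilon)\ln\frac1\delta+\frac C\varepsilon\ln\frac{1+1/K}{\varepsilon\gamma}\right].$$

**Theorem 1 (Upper bound).** *Let $\rho$ be risk-averse, let $\nu$ be any instance, and let $\delta\le0.1$. There is an event $E$ with $\mathbb P[E]\ge1-\delta$ such that FA-UCB satisfies*
$$\mathbb E[T_i\mathbf 1_E]\le\Psi_{\delta,\gamma,\varepsilon}(K_i^\gamma)$$
*for all $i\ne i^\star$, $\gamma\in(0,\frac12]$ and $\varepsilon\in(0,1]$.*

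The bound depends on the criterion and the reward laws only through $K_i^\gamma$. It does not depend on $N$.

### B. Lower Bound

**Theorem 2 (Lower bound).** *For every criterion, every instance and every $\delta\le0.1$,*
$$W^\star_\delta\ge\frac L{200}\sum_{i\ne i^\star}\frac1{\bar K_i^\delta}.$$
*If some $\bar K_i^\delta$ is zero, no $\delta$-settling policy exists. Moreover, $\liminf_{\delta\downarrow0}W^\star_\delta/L\ge\sum_{i\ne i^\star}1/K_i$.*

The two bounds lead to our main result.

**Theorem 3 (Learnability and optimality).** *Let $\rho$ be risk-averse and let $\delta\le0.1$.*

*(a) If $\rho$ is closed on $\mathcal D$, then FA-UCB is $\delta$-settling. If $\rho$ takes every real value and is not closed on $\mathcal D$, then no policy is $\delta$-settling.*

*(b) If $\rho$ is closed on $\mathcal D$, then on every instance*
$$\lim_{\delta\downarrow0}\frac{W^\star_\delta}{\ln(1/\delta)}=\sum_{i\ne i^\star}\frac1{K_i}<\infty,$$
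*and FA-UCB attains this limit.*

*(c) If $\rho$ is also non-satiated, then on every instance*
$$\frac1{200}H_\delta\ln\frac1\delta\ \le\ W^\star_\delta\ \le\ CH_\delta\ln\frac{1+H_\delta}\delta,$$
*and FA-UCB attains the upper bound.*

The same analysis covers regret minimization. Let $T_i(T)$ be the number of pulls of arm $i$ in the first $T$ rounds.

**Corollary 1 (Regret).** *Let $\rho$ be risk-averse, and run FA-UCB with $\delta_t=1/(10t\ln^2t)$ in round $t$. On every instance, for all $i\ne i^\star$ and $T\ge3$,*
$$\mathbb E[T_i(T)]\le\frac{C\ln T}{K_i^{1/T}}.$$
*If $\rho$ is non-satiated, then $\limsup_{T\to\infty}\mathbb E[T_i(T)]/\ln T\le1/K_i$.*

### C. Examples and Comparison to Hou *et al.* [1]

**Proposition 1.**

*(a) The criteria $\rho_{\rm VC}$ and $\rho_{\rm MV}$ are closed on $\mathcal P$ and non-satiated. For both,*
$$K_i=\inf\{\mathrm{KL}(\nu_i\|Q):\rho(Q)>\rho^\star\}.$$

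*(b) The CVaR and the entropic criterion are closed on $\mathcal P_1$, and the latter is non-satiated.*

*(c) Consider $\rho_{\rm VC}$. Let $\mu_i$, $\sigma_i^2$ and $\kappa_i$ be the mean, variance and fourth central moment of $\nu_i\in\mathcal P_1$. For $\gamma\le\frac12$,*
$$\frac1{K_i^\gamma}\le6+\frac{12(\sigma_i^2+\bar\sigma^2)}{(\mu_{i^\star}-\mu_i)^2}\ \ \text{if }\mu_i<\mu_{i^\star},\qquad \frac1{K_i^\gamma}\le\frac{96\kappa_i}{(\sigma_i^2-\bar\sigma^2)^2}\ \ \text{if }\bar\sigma^2<\sigma_i^2<\infty .$$

By (a), Corollary 1 attains the Burnetas–Katehakis constant for $\rho_{\rm VC}$ and $\rho_{\rm MV}$ over all laws on $\mathbb R$. That constant is a lower bound for every policy with $o(T^a)$ expected suboptimal pulls for all $a>0$ on all instances. Its proof [27, Theorem 1] uses only which arm is optimal, so it applies to these criteria.

- **Parameters.** FA-UCB receives only $\bar\sigma^2$ and $\delta$. Such a guarantee is impossible for the quantile constraint of David *et al.* [28]. A rare large payoff raises the mean without lowering any quantile, so Theorem 2 applies with $\bar K_i^\delta=0$.
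- **Upper bounds.** Suppose that the rewards lie in $[0,1]$ and $\bar\sigma^2\le\frac14$. By (c), $H_\delta$ is at most $24$ times the hardness $H_{\rm VA}$ of [1] with its first term deleted. That term diverges as $\sigma^2_{i^\star}\to\bar\sigma^2$, and it is needed only for stopping.
- **Lower bounds.** The lower bound of [1] has an instance-dependent constant, and its proof treats Bernoulli arms. Theorem 2 has a universal constant and holds for all laws.

**Remark 1 (Rare losses).** The hardness has to depend on $\delta$. Under $\rho_{\rm VC}$, let an arm pay $\mu_{i^\star}+1$ except for an enormous loss of probability $p\le\frac12$. As the loss grows, every feasible law gives vanishing mass to one of the two outcomes. Hence $K_i\to\infty$, while $K_i^\delta$ is of order $pL$. For $\delta\le p$, Theorems 1 and 2 show that the arm costs $\Theta(1/p)$ pulls, which is the time needed to see the loss.

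## V. Sketch of the Proof of Theorem 1

The proof has two parts, both established in Appendix B. The first keeps the index of the best arm high.

**Lemma 1 (Coverage).** *Let the rewards be i.i.d. from $Q\in\mathcal P_1$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for every $n\ge1$, the set $\mathcal C_n(\delta)$ contains a law $R\preceq Q$.*

The set usually does not contain $Q$. It contains a law that every risk-averse agent likes at least as much as $Q$, which is all that optimism requires.

The second part makes the other indices fall. For $G\subseteq\mathcal P_1$, let
$$Z_\delta(G)=\#\{n\ge1:\mathcal C_n(\delta)\cap G\ne\emptyset\},$$
and write $Z_{i,\delta}(G)$ for this count on arm $i$.

**Lemma 2 (Rejection).** *Let the rewards be i.i.d. from any $P\in\mathcal P$. Let $G\subseteq\mathcal P_1$ be a nonempty Borel set such that $R\preceq Q\in G$ implies $R\in G$. For $\delta\in(0,1)$, $\gamma\in(0,\frac12]$ and $\varepsilon\in(0,1]$,*
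$$1+\mathbb E[Z_\delta(G)]\le\Psi_{\delta,\gamma,\varepsilon}\Big(\inf_{Q\in G}\mathrm{KL}_\gamma(P,Q)\Big).$$

Convex duality turns both lemmas into statements about all nonnegative convex functions. After the quantile transform, such a function first decreases and then increases, whatever the reward law. This removes the law from the problem, and likelihood ratios over the resulting class of shapes grow only polynomially in $n$.

*Proof of Theorem 1.* Let $G=\{\rho\ge\rho^\star\}$, and let $E$ be the event that $\mathcal C_{i^\star,n}(\delta)$ meets $G$ for every $n$. Lemma 1 and risk aversion give $\mathbb P[E]\ge1-\delta$. On $E$, an arm $i$ that has been pulled $n\ge1$ times is pulled again only if $\rho^\star\in\mathcal V_i(\delta)$, that is, only if $\mathcal C_{i,n}(\delta)$ meets $G$. Hence $T_i\mathbf 1_E\le1+Z_{i,\delta}(G)$, and Lemma 2 applies. ∎

**Remark 2 (Stopping).** Suppose that a tail assumption supplies bounds $\mathrm{LCB}_{i,n}\le\rho(\nu_i)$, valid for all $i$ and $n$ with probability $1-\delta$. Pull the two top-ranked arms at each step. Stop and output the first as soon as its LCB lies outside the set $\mathcal V(\delta)$ of the second. The output is wrong with probability at most $2\delta$.

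Fix $m$ with $\max_{i\ne i^\star}\rho(\nu_i)<m<\rho^\star$. On $E$, each step before stopping pulls either an arm $i\ne i^\star$ with $m\in\mathcal V_i(\delta)$, or the arm $i^\star$ while its LCB is below $m$. The number of pulls is then at most
$$N+2\sum_{i\ne i^\star}Z_{i,\delta}(\{\rho\ge m\})+2\,\#\{n:\mathrm{LCB}_{i^\star,n}<m\}.$$
So even in the stopping problem, only the best arm pays for the tail assumption.

## VI. Conclusion and Future Direction

For closed risk-averse criteria, the best arm can be learned without any information on the tails, and one policy does so with the optimal constant on every instance.

Three questions are not settled here. We do not know how much of the term $\ln(1+H_\delta)$ in Theorem 3(c) is necessary. We make no claim about the time needed to compute the index for a general criterion. Finally, our exact limit concerns settling, and we do not determine the corresponding limit for the bounded-reward stopping problem of [1].

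## Appendix A. Likelihood Ratios Under Shape Constraints

A function on an interval is *U-shaped* if the interval splits into a left part on which the function is non-increasing and a right part on which it is non-decreasing. Either part may be empty. A function $p$ is *unimodal* if $-p$ is U-shaped. Put $\psi(s)=s-1-\ln s$.

Let $U_1,\dots,U_n$ be i.i.d. uniform on $(0,1)$, and consider functions $p\ge0$ with $\int_0^1p\le1$. Let $A_n$ be the supremum of $\prod_jp(U_j)$ over those that are U-shaped. Let $B_n$ be the supremum over those that are unimodal and bounded by $en$.

**Lemma 3.** *For $h\in(0,1)$ and $\theta=1/(1-h)$,*
$$\mathbb E[A_n^h]\le\theta(n+1)^{2\theta-1},\qquad \mathbb E[B_n^{1/2}]\le4\sqrt e\,n^{7/2}.$$

*Proof.* **Step 1: monotone sequences.** For i.i.d. standard exponentials $\xi_k$, put $\Lambda_0=1$ and
$$\Lambda_r=\sup_{a_1\ge\dots\ge a_r>0}\ \prod_{k=1}^ra_ke^{(1-a_k)\xi_k}.$$
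Writing $[z^r]$ for the coefficient of $z^r$, we claim that
$$\mathbb E[\Lambda_r^h]\le[z^r](1-z)^{-\theta}.\tag{1}$$

Let the greatest convex minorant of the partial sums of $\xi_1,\dots,\xi_r$ have faces of lengths $k_1,\dots,k_m$ and slopes $s_1<\dots<s_m$. Let $\bar\xi_k$ be its $k$th increment. Then $\sum\xi_k=\sum\bar\xi_k$, and Abel summation gives $\sum a_k\xi_k\ge\sum a_k\bar\xi_k$ for non-increasing $a$. Since $\max_a\{\ln a+(1-a)s\}=\psi(s)$, we obtain $\ln\Lambda_r\le\sum_jk_j\psi(s_j)$.

Almost surely, a given division into blocks is the division into faces exactly when the block means increase and, within each block, the walk stays above its chord. Exactly one cyclic shift of a block has the latter property, namely the one starting where the walk is lowest relative to the chord. Given the block sums, this property therefore holds in all blocks with probability $\prod_j1/k_j$. Hence
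$$\mathbb E[\Lambda_r^h]\le\sum_m\ \sum_{k_1+\dots+k_m=r}\mathbb E\Big[\mathbf 1\{s_1<\dots<s_m\}\prod_j\frac{e^{hk_j\psi(s_j)}}{k_j}\Big],$$
where the $s_j$ are now independent and $s_j$ is a mean of $k_j$ exponentials.

By symmetry under permutations of the blocks, the indicator may be replaced by $1/m!$ in the sum. The right side thus equals $[z^r]\exp(\sum_kb_kz^k/k)$, where $b_k=\mathbb Ee^{hk\psi(s)}$ for a mean $s$ of $k$ exponentials. Integration against the gamma density gives
$$b_k=\theta\,\frac{\omega(k(1-h))}{\omega(k)},\qquad \omega(x)=\frac{\Gamma(x+1)e^x}{x^x}=\int_{-x}^\infty\Big(1+\frac ux\Big)^xe^{-u}\,du.$$
The function $\omega$ is increasing, so $b_k\le\theta$. This proves (1).

**Step 2: spacings.** Write the $n+1$ spacings of the sample, from left to right, as $\xi_0/S,\dots,\xi_n/S$, where $S=\sum_k\xi_k$. Let $p_k$ be the value of $p$ at the $k$th order statistic. We may assume that every $p_k$ is positive.

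Suppose that $m\ge1$ of the indices $k$ are matched to distinct spacings $\iota(k)$ on which $p\ge p_k$. Then $a_k=mp_k/S$ satisfies $\sum a_k\xi_{\iota(k)}\le m$. Using $m\ln(S/m)\le S-m$, and summing over the matched $k$,
$$\sum_k\ln p_k\le\sum_k\big[\ln a_k+(1-a_k)\xi_{\iota(k)}\big]+\sum_{l\text{ unmatched}}\xi_l.\tag{2}$$

Let $p$ be U-shaped, with $r$ sample points in its left part. Match each of these to the spacing on its left, and each other point to the spacing on its right. By (2),
$$A_n\le\max_{0\le r\le n}\Lambda'_r\,e^{\xi_r}\Lambda''_{n-r}.$$
For each $r$ the three factors are independent, and $\Lambda'_r,\Lambda''_{n-r}$ are distributed as $\Lambda_r,\Lambda_{n-r}$. Bounding the maximum by the sum, and using (1) and $\mathbb Ee^{h\xi_r}=\theta$,
$$\mathbb E[A_n^h]\le\theta\,[z^n](1-z)^{-2\theta}=\theta\prod_{j=1}^n\Big(1+\frac{2\theta-1}j\Big)\le\theta(n+1)^{2\theta-1}.$$

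Now let $p$ be unimodal and let $p_r$ be the largest $p_k$. Match each $k<r$ to the spacing on its right, and each $k>r$ to the spacing on its left. Since $p_r\le en$,
$$B_n\le en\max_{1\le r\le n}e^{\xi_0+\xi_n}\Lambda'_{r-1}\Lambda''_{n-r},$$
which is trivial for $n=1$. Taking $h=\frac12$ gives
$$\mathbb E[B_n^{1/2}]\le4\sqrt{en}\,[z^{n-1}](1-z)^{-4}\le4\sqrt{en}\,n^3.\qquad∎$$

## Appendix B. Proof of the Upper Bound

The next lemma explains the free atom. Its hypothesis is the extended convex order of Beiglböck and Juillet [29].

**Lemma 4.** *Let $Q\in\mathcal P_1$. Let $\pi$ be a measure of mass less than one such that $\pi f\le Qf$ for all convex $f\ge0$. Then $R=\pi+(1-\pi(\mathbb R))\langle z\rangle$ satisfies $R\preceq Q$ for some $z\in\mathbb R$.*

*Proof.* Taking $f=|x|$ shows that $\pi$ has a finite first moment. Choose $z$ so that $R$ and $Q$ have the same mean. Let $f$ be convex and let $l$ be a supporting line of $f$ at $z$. Then $R(f-l)=\pi(f-l)\le Q(f-l)$ and $Rl=Ql$. ∎

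*Proof of Lemma 1.* Write $X_j=F^{-1}(U_j)$, where $F^{-1}$ is the quantile function of $Q$. Fix $n$ and put
$$\ell=\ln(n+1),\qquad\theta=2+\sqrt{L/(3\ell)},\qquad h=1-1/\theta.$$
Then
$$\frac{L+3\theta\ell}h=L+\frac L{\theta-1}+3\ell\Big(\theta+1+\frac1{\theta-1}\Big)\le L+2\sqrt{3L\ell}+12\ell\le\beta_n(\delta).$$
Since $\theta\le(n+1)^{\theta-1}$, Lemma 3 and Markov's inequality give $\mathbb P[\ln A_n\ge\beta_n(\delta)]\le\delta/(n+1)^2$. So with probability at least $1-\delta$ we have $\ln A_n<\beta_n(\delta)$ for all $n$. Work on this event, and consider
$$V=\{(f(X_1),\dots,f(X_n)):\ f\ge0\text{ convex},\ Qf\le1\}.$$

The set $V$ is convex and contains the vector $\mathbf 1$. Because $f\circ F^{-1}$ is U-shaped, every $v\in V$ has $\prod_jv_j\le A_n$. Applying this to $(\mathbf 1+v)/2$ shows that $V$ is bounded. Let $\hat v$ maximize $\prod_jv_j$ over the closure of $V$. Its coordinates are positive, and first-order optimality gives $\sum_jv_j/\hat v_j\le n$ for all $v\in V$.

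For $c\in(0,1)$, set $w_j=c/(n\hat v_j)$. By homogeneity, $\sum_jw_jf(X_j)\le c\,Qf$ for every convex $f\ge0$. In particular $\sum_jw_j\le c$, and Lemma 4 completes $\sum_jw_j\langle X_j\rangle$ to a law $R\preceq Q$. Finally,
$$\sum_j\ln\frac1{nw_j}\le\ln A_n+n\ln\frac1c,$$
which is at most $\beta_n(\delta)$ when $c$ is close to one. ∎

For Lemma 2, put $M=\ln(1/\gamma)$. Let $\mathcal Y_n$ be the set of U-shaped functions $Y:\mathbb R\to[-\ln n,M]$ with $Pe^{-Y}\le1$. We first show that the relevant divergence is witnessed by such a function.

**Lemma 5.** *For every finitely supported law $R$ there is $Y\in\mathcal Y_n$ such that*
$$Re^Y\le1+\frac1n,\qquad PY\ge\inf_{R'\preceq R}\mathrm{KL}_\gamma(P,R').$$

*Proof.* Let $I$ be the convex hull of the support of $R$. Let $\mathcal K$ be the closed, finite-dimensional cone of nonnegative convex functions on $I$ that are affine between consecutive support points. Define $\phi(y)=1+\ln y-\gamma y$ for $y\le1/\gamma$, and $\phi(y)=M$ otherwise. Then $\phi'(y)=(1/y-\gamma)_+$. The function
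$$f\mapsto\int_I\phi(f+1/n)\,dP-(1-\gamma)Rf$$
is continuous on $\mathcal K$ and tends to $-\infty$ as $f$ grows. Let $f$ be a maximizer.

Put $F=f+1/n$ on $I$ and $F=\infty$ elsewhere. Set
$$u=(1/F-\gamma)_+,\qquad Y=\min\{\ln F,M\}.$$
Then $Y$ is U-shaped, takes values in $[-\ln n,M]$, and satisfies $e^{-Y}=\gamma+u$.

First-order optimality gives $\int_Iug\,dP\le(1-\gamma)Rg$ for all $g\in\mathcal K$, with equality for $g=f$. On $I$, a convex function lies below its linear interpolant at the support points. Also $u=0$ outside $I$. Hence the measure $\pi=uP/(1-\gamma)$ satisfies $\pi g\le Rg$ for every convex $g\ge0$. Taking $g=1$ gives $Pe^{-Y}\le1$, so $Y\in\mathcal Y_n$.

For $c\in(0,1)$, Lemma 4 gives a law $R'\preceq R$ with $R'\ge c\pi$. Then $\gamma P+(1-\gamma)R'\ge ce^{-Y}P$, so $\mathrm{KL}_\gamma(P,R')\le PY+\ln(1/c)$. Letting $c\uparrow1$ proves the second claim.

For the first claim, the equality case gives
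$$(1-\gamma)Rf=\int_Iuf\,dP\le P(1-\gamma F)_+=1-\gamma Pe^Y\le1-\gamma,$$
since $Pe^Y\ge1/Pe^{-Y}\ge1$. Thus $Re^Y\le RF\le1+1/n$. ∎

The witness depends on the data, so we need a bound that is uniform over $\mathcal Y_n$.

**Lemma 6.** *Let $t\in(0,0.1]$ and $x\ge0$. With probability at least $1-3e^{-x}$, every $Y\in\mathcal Y_n$ satisfies*
$$\sum_{j=1}^nY(X_j)\ge(1-3t)\,n\,PY-\frac{7\ln n+4+2(1+M)x}t.$$

*Proof.* The quantile transform lets us assume that $P$ is uniform on $(0,1)$. Put $D=PY$ and $\chi(y)=e^{-y}-1+y\ge0$. Since $Pe^{-Y}\le1$, we have $P\chi(Y)\le D$. Split $Y$ into $Y_1=\min\{Y,1\}$ and $Y_2=(Y-1)_+$. Both $\chi(Y_1)$ and $Y_2$ are at most $\chi(Y)$.

**The part $Y_1$.** The ratio $\chi(y)/y^2=\int_0^1(1-s)e^{-sy}ds$ is decreasing, and it lies in $[1/e,1/2]$ for $y\in[0,1]$. Therefore $\chi(ty)\le2t^2\chi(y)$ for $y\le1$, and
$$\ln Pe^{-tY_1}\le-tPY_1+2t^2D.$$
The density $e^{-tY_1}/Pe^{-tY_1}$ is unimodal and at most $en$. It follows that
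$$\sum_jY_1(X_j)\ge nPY_1-2tnD-t^{-1}\ln B_n.\tag{3}$$
By Lemma 3 and Markov's inequality, $\ln B_n\le7\ln n+4+2x$ with probability at least $1-e^{-x}$.

**The part $Y_2$.** Let $J(u)=\#\{j:X_j\le u\}$. The process
$$(1-t)^{J(u)}\Big(\frac{1-(1-t)u}{1-u}\Big)^{n-J(u)},\qquad0\le u<1,$$
is a product of $n$ independent mean-one martingales, one for each observation. Its logarithm is affine in $J(u)$ with slope at most $-t$. At $J(u)=(1-t)nu$ the logarithm is $n$ times a binary relative entropy, and so is nonnegative.

By Ville's inequality, with probability at least $1-e^{-x}$, every initial interval of length $u$ contains at least $(1-t)nu-x/t$ observations, for all $u$ at once. The same holds for final intervals. Each set $\{Y_2>y\}$ is a disjoint union of an initial and a final interval. Integrating over $y\in[0,M]$ and using $PY_2\le D$ gives
$$\sum_jY_2(X_j)\ge nPY_2-tnD-2Mx/t.\tag{4}$$
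Adding (3) and (4) completes the proof. ∎

*Proof of Lemma 2.* Let $K=\inf_{Q\in G}\mathrm{KL}_\gamma(P,Q)\le M$. We may assume $K>0$. Put $t=\varepsilon/10$ and $\ell=\ln(n+1)$.

Suppose that $R\in\mathcal C_n(\delta)\cap G$ has weights $w_j$, and take $Y$ from Lemma 5. Every $R'\preceq R$ lies in $G$, so $PY\ge K$. By concavity of the logarithm,
$$\sum_{j=1}^n\big[Y(X_j)+\ln(nw_j)\big]\le n\ln\sum_{j=1}^nw_je^{Y(X_j)}\le n\ln Re^Y\le1.$$
Hence
$$\sum_jY(X_j)\le\beta_n(\delta)+1\le(1+t)L+18\ell/t+1.$$
Since $M\ge\ln2$, we have $2(1+M)\le5M$. On the event of Lemma 6, therefore,
$$(1-3t)nK\le(1+t)L+\frac{25\ell+5+5Mx}t.$$
Apply $\ell\le an+\ln(1+1/a)$ with $a=t^2K/25$. This gives $n\le n_0+bx$, where
$$n_0=\frac{(1+t)L+t^{-1}\big[25\ln\big(1+\frac{25}{t^2K}\big)+5\big]}{(1-4t)K},\qquad b=\frac{5M}{t(1-4t)K}\ge1.$$

As $x$ is arbitrary, $\mathbb P[\mathcal C_n(\delta)\cap G\ne\emptyset]\le\min\{1,3e^{-(n-n_0)/b}\}$. Summing over $n$ gives $1+\mathbb E[Z_\delta(G)]\le n_0+4b$. Since $(1+t)/(1-4t)\le1+\varepsilon$, this is at most $\Psi_{\delta,\gamma,\varepsilon}(K)$ for a suitable universal $C$. ∎

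## Appendix C. Proof of the Lower Bound

We use a Hellinger affinity of order $1/L$. Affinities of this order also govern asymmetric binary testing [30].

**Lemma 7.** *Let $\delta\le0.1$ and $s=1/L$. Let $r$ be the density, with respect to $P$, of the absolutely continuous part of $Q$. Then $1-Pr^s\le3s\,\mathrm{KL}_\delta(P,Q)$.*

*Proof.* With $\tilde r=\delta+(1-\delta)r$,
$$1-Pr^s=P\big[1-r^s+s(r-1)\big]+s(1-Pr),\qquad\mathrm{KL}_\delta(P,Q)=P\psi(\tilde r)+(1-\delta)(1-Pr).$$
It suffices to bound the bracket by $3s\psi(\tilde r)$.

For $r\ge\delta$ the bracket is at most $s\psi(r)$. The functions $\psi(r)$ and $\psi(\tilde r)$ vanish at $r=1$, and their derivatives in $r$ are $(r-1)/r$ and $(1-\delta)^2(r-1)/\tilde r$. Since $\tilde r\le2r$ on this range, $\psi(r)\le2(1-\delta)^{-2}\psi(\tilde r)\le3\psi(\tilde r)$.

For $r<\delta$ the bracket is at most $1=sL$, while $\psi(\tilde r)\ge\psi(2\delta)\ge L/3$. ∎

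*Proof of Theorem 2.* Fix a $\delta$-settling policy, an event $E$ with $\mathbb P_\nu[E]\ge1-\delta$, an arm $i\ne i^\star$, and a law $Q$ with $\rho(Q)>\rho^\star$. If no such $Q$ exists, arm $i$ contributes zero to both bounds.

Let $\nu'$ be the instance obtained by replacing $\nu_i$ with $Q$. The event $A=\{T_i\le n\}$ is determined by the first $n$ rewards of arm $i$, the rewards of the other arms, and the randomization of the policy. Arm $i$ is best in $\nu'$, so $\mathbb P_{\nu'}[A]\le\delta$.

**Step 1: fixed $\delta$.** Apply Hölder's inequality on $A$ and on $A^c$. Since $s\le\frac12$,
$$(\nu_ir^s)^n\le\mathbb P_{\nu'}[A]^s+\mathbb P_\nu[A^c]^{1-s}\le e^{-1}+\mathbb P_\nu[T_i>n]^{1/2}.$$
Lemma 7, Bernoulli's inequality and an infimum over $Q$ give
$$\mathbb P_\nu[T_i>n]^{1/2}\ge1-e^{-1}-3n\bar K_i^\delta/L.$$
If $\bar K_i^\delta=0$, then $\mathbb P_\nu[T_i=\infty]>\frac14>\delta$, a contradiction. Otherwise, taking $n=\lfloor L/(30\bar K_i^\delta)\rfloor$ shows that $T_i>L/(30\bar K_i^\delta)$ with probability at least $\frac14$. Hence $\mathbb E_\nu[T_i\mathbf 1_E]\ge L/(200\bar K_i^\delta)$. Summing over $i$ proves the first bound.

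**Step 2: the limit.** We may assume $0<K_i<\infty$. Put $c=\mathbb E_\nu[T_i\mathbf 1_E]$ and $n=\lfloor\delta^{-1/2}\rfloor$. Let $\tilde\nu$ be obtained by replacing $\nu_i$ with $\delta^2\nu_i+(1-\delta^2)Q$. Coupling with $\nu'$ gives $\mathbb P_{\tilde\nu}[A]\le\delta+n\delta^2\le2\delta$. Also,
$$\mathbb P_\nu[A]\ge1-\delta-c/n,\qquad\mathbb E_\nu[\min\{T_i,n\}]\le c+1.$$

Given the other rewards and the randomization, $\min\{T_i,n\}$ is a bounded stopping time for the rewards of arm $i$, and $A$ is known at that time. Wald's identity and data processing give
$$(c+1)\,\mathrm{KL}_{\delta^2}(\nu_i,Q)\ge(1-\delta-c/n)\ln\frac1{2\delta}-\ln2.$$
Take the infimum over $Q$ and use $\bar K_i^{\delta^2}\le K_i$. Then either $c\ge L^2$ or $c\ge(1-o(1))L/K_i$, uniformly in the policy and in $E$. Summing over $i$ completes the proof. ∎

## Appendix D. Proofs of the Remaining Results

*Proof of Theorem 3.* (a) Pinsker's inequality gives $\mathrm{KL}_{1/2}(P,Q)\ge\mathrm{TV}(P,Q)^2/2$. If $\rho$ is closed, every $K_i^{1/2}$ is therefore positive. By Theorem 1, $W$ is almost surely finite on $E$.

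Conversely, suppose that $Q_k\to P\in\mathcal D$ in total variation, with $\rho(Q_k)\ge m>\rho(P)$. Choose $S$ with $\rho(P)<\rho(S)<m$, and consider the instance $(S,P,\dots,P)$. Bounding KL by the $\chi^2$ divergence gives $\mathrm{KL}_\delta(P,Q_k)\le2\,\mathrm{TV}(P,Q_k)/\delta\to0$. So $\bar K_2^\delta=0$, and Theorem 2 applies.

(b) The lower bound is in Theorem 2. For the upper bound, put $G=\{\rho\ge\rho^\star\}$ and $\bar G=\{\rho>\rho^\star\}$. Let $E'$ be defined like $E$, with $\delta'$ in place of $\delta$.

Suppose that arm $i\ne i^\star$ is pulled after initialization, on $E\cap E'$. There are two cases.

- $\mathcal V_i(\delta)$ strictly contains $\mathcal V_{i^\star}(\delta)$. Then it contains a value above $\rho^\star$.
- The two sets are equal. Then the tie-breaking rule forces $\rho^\star\in\mathcal V_i(\delta')$.

The event $E'$ is independent of the rewards of arm $i$ and fails with probability at most $\delta'$. Hence
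$$\mathbb E[T_i\mathbf 1_E]\le1+\mathbb EZ_{i,\delta}(\bar G)+\mathbb EZ_{i,\delta'}(G)+\delta'\,\mathbb EZ_{i,\delta}(G).$$
By Lemma 2 with $\gamma=\frac12$, the last two terms are $O(\ln L)$. Applying Lemma 2 to $\bar G$, when it is nonempty, gives $\limsup\mathbb E[T_i\mathbf 1_E]/L\le(1+\varepsilon)/\bar K_i^\gamma$. Now let $\varepsilon,\gamma\downarrow0$.

(c) Apply Theorem 1 with $\gamma=\delta$ and $\varepsilon=1$, and Theorem 2 with $\bar K_i^\delta=K_i^\delta$. ∎

*Proof of Corollary 1.* By Lemma 1, the expected number of rounds $t>N$ with $\rho^\star\notin\mathcal V_{i^\star}(\delta_t)$ is at most $\sum_{t\ge3}\delta_t<1$. In any other round $N<t\le T$, an arm $i$ with $n$ rewards is pulled only if $\mathcal C_{i,n}(\delta_t)\subseteq\mathcal C_{i,n}(\delta_T)$ meets $\{\rho\ge\rho^\star\}$. Lemma 2 gives
$$\mathbb E[T_i(T)]\le1+\Psi_{\delta_T,\gamma,\varepsilon}(K_i^\gamma).$$

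For the first claim, take $\gamma=1/T$ and $\varepsilon=1$, and recall that $K_i^{1/T}\le\ln T$. If $K_i^{1/T}<1/T$, the claim follows instead from $T_i(T)\le T$. For the second claim, let $T\to\infty$ and then $\varepsilon,\gamma\downarrow0$. ∎

*Proof of Proposition 1.* (a) The law $(1-\eta)Q+\eta\langle\mu_Q+a\rangle$ has mean $\mu_Q+\eta a$ and variance at most $(1-\eta)\sigma_Q^2+\eta a^2$. Taking $a=\bar\sigma$ for $\rho_{\rm VC}$ and $a=1/(2\lambda)$ for $\rho_{\rm MV}$ proves non-satiation.

Let $G=\{\rho\ge m\}$. If $Q([-b,b])\ge c>0$, Chebyshev's inequality gives $|\mu_Q|\le b+\sigma_Q/\sqrt c$. For $Q\in G$ we also have $\sigma_Q\le\bar\sigma$ or $\lambda\sigma_Q^2\le\mu_Q-m$, according to the criterion. So the laws in $G$ with $Q([-b,b])\ge c$ have bounded second moments. Any sequence of them has a weakly convergent subsequence. Along it the means converge and the variance is lower semicontinuous, so the limit lies in $G$. This proves closedness.

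Now take $m=\rho^\star$ and suppose $K_i<\infty$. Choose $\gamma_k\downarrow0$ and $Q_k\in G$ with $\mathrm{KL}_{\gamma_k}(\nu_i,Q_k)\le K_i+1/k$, and choose $b$ with $\nu_i([-b,b])\ge\frac12$. By data processing, $Q_k([-b,b])$ is eventually bounded away from zero. A subsequence therefore converges weakly to some $Q\in G$, and so do the mixtures $\gamma_k\nu_i+(1-\gamma_k)Q_k$.

Lower semicontinuity of KL gives $\mathrm{KL}(\nu_i\|Q)\le K_i$. Non-satiation lets us pass from $\{\rho\ge\rho^\star\}$ to $\{\rho>\rho^\star\}$ in the infimum. The reverse inequality, which also covers $K_i=\infty$, follows from $\mathrm{KL}_\gamma\le\mathrm{KL}$.

(b) The CVaR is the average of the quantile function over $(0,\alpha)$. Along a weakly convergent sequence, these quantiles converge almost everywhere and are uniformly bounded above. Fatou's lemma gives upper semicontinuity. The map $Q\mapsto Qe^{-\lambda x}$ is weakly lower semicontinuous. When it is finite, it is strictly decreased by mixing with a point mass far to the right.

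(c) It suffices to treat $\gamma=\frac12$. Let $Q$ have $\sigma_Q^2\le\bar\sigma^2$ and $\mu_Q\ge\mu_{i^\star}$. Let $p,q$ be densities of $\nu_i,Q$ with respect to a common measure, and put $D=\int(p-q)^2/(p+q)$. Then
$$\mathrm{KL}_{1/2}(\nu_i,Q)\ge\int\Big(\sqrt p-\sqrt{\tfrac{p+q}2}\Big)^2\ge\frac D{12}.$$

Put $d=\mu_Q-\mu_i$. The Cauchy–Schwarz inequality, applied to $f=x-(\mu_i+\mu_Q)/2$, gives $d^2\le D(\sigma_i^2+\bar\sigma^2+d^2/2)$. This yields the first bound.

For the second, assume $\kappa_i<\infty$ and take $f=(x-\mu_Q)^2$. Then
$$\sigma_i^2-\bar\sigma^2+d^2\le\int_{p>q}f\,(p-q)\le\sqrt{2D\,\nu_if^2}\le2\sqrt{2D}\,(\sqrt{\kappa_i}+d^2).$$
Since $\sigma_i^2-\bar\sigma^2\le\sqrt{\kappa_i}$, it follows that $D\ge(\sigma_i^2-\bar\sigma^2)^2/(8\kappa_i)$. ∎
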